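# A Short Proof of the Pseudoequilibrium Theorem for Ordered *p*-Median Problems with Two Blocks of Weights

Claude

*Autonomous unpublished manuscript*

Kalcsics, Nickel, and Puerto showed that the pseudoequilibria of an undirected network with nonnegative node weights form a finite dominating set (FDS) for the ordered *p*-median problem with $\Lambda=(a,\ldots,a,b,\ldots,b)\ge 0$, and that one facility can be taken to be a node or an equilibrium. We give a short, self-contained proof. Instead of transforming a solution step by step, we select a lexicographically smallest optimal solution and show that it already has the required form. Ties, reallocations, and bottleneck points need no separate treatment. The proof also shows that a single range suffices for all facilities that are not at nodes.

## 1. INTRODUCTION

Since the work of Hakimi [1], continuous location problems on networks have often been solved by finding a finite dominating set (FDS), that is, a finite set of points from which an optimal solution can be chosen. A general account is given by Hooker et al. [2]. Nickel and Puerto [4] introduced the ordered median objective on networks. They found an FDS for one facility, and for several facilities when the $\lambda$-weights are nonincreasing. Pérez-Brito et al. [5] found one for the *p*-centdian problem.

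Kalcsics et al. [3, Theorem 5] treated all nonnegative vectors $\Lambda=(a,\ldots,a,b,\ldots,b)$, a class that covers the center, centdian, and *k*-centrum objectives. Their theorem is the subject of this paper. Tang et al. [7] extended it to further weight vectors, whereas Puerto and Rodríguez-Chía [6] showed that no polynomial-size FDS exists for general $\Lambda$, even on paths.

The proof in [3] is a sequence of four results. Facilities are moved first one at a time and then in a growing group, and the argument follows the events at which a movement stops. Five nondegeneracy assumptions, concerning ties, reallocations, and bottleneck points, are imposed and later removed. Our two directions of movement are taken from [3], but we replace this process by two standard devices. A lexicographic choice among the optimal solutions, familiar from linear programming, eliminates the iteration and its stopping events. Bounding each distance function from above by a tangent eliminates the degenerate cases. No earlier dominance result is used, and the cases $a<b$ and $a\ge b$ are proved together.

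We use the model of [3]. Consider a connected undirected network with node set $\mathcal V=\{v_1,\ldots,v_M\}$, $M\ge2$, node weights $w_i\ge0$, and $N$ edges of positive lengths $l(e)$. The points of an edge $e=[v_g,v_h]$ are written $x=(e,\tau)$, $\tau\in[0,1]$. With $d$ denoting shortest-path distance, the weighted distance from $v_i$ to $x$ is

$$d_i(x):=w_i\,d(v_i,x)=w_i\min\{d(v_i,v_g)+\tau\, l(e),\ d(v_i,v_h)+(1-\tau)\,l(e)\}.\tag{1}$$

This is a continuous, piecewise linear, concave function of $\tau$.

A solution $X$ consists of $p$ points $x_1,\ldots,x_p$, called facilities, which may coincide. Put $d_i(X):=\min_j d_i(x_j)$. For $\Lambda=(\lambda_1,\ldots,\lambda_M)\ge0$ and a vector $y\in\mathbb R^M$ with sorted entries $y_{(1)}\le\cdots\le y_{(M)}$, let

$$F(y):=\sum_{n=1}^M\lambda_n\,y_{(n)}.$$

Each $y_{(n)}$, and hence $F$, is continuous and nondecreasing in every entry of $y$. The **ordered *p*-median problem** asks for a solution minimizing

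$$\mathrm{OM}_\Lambda(X):=F\bigl(d_1(X),\ldots,d_M(X)\bigr).$$

The minimum value $\mathrm{OM}^*$ is attained, by continuity and compactness.

For $i\ne h$ with $w_iw_h\neq0$, the set $\{x: d_i(x)=d_h(x)\}$ meets each edge in finitely many maximal closed subedges, which may be single points. Their endpoints form the set $EQ_{ih}$ of **equilibria** of $v_i$ and $v_h$. The union of all sets $EQ_{ih}$ is denoted by $\mathcal{EQ}$.

Section 2 contains the proof, followed by a consequence for the enumeration of candidate solutions. Section 3 gives some conclusions.

## 2. THE FDS FOR TWO BLOCKS OF WEIGHTS

Throughout this section, unless stated otherwise, $1\le k<M$ and

$$\lambda_1=\cdots=\lambda_k=a\ge0,\qquad \lambda_{k+1}=\cdots=\lambda_M=b\ge0.\tag{2}$$

As was observed in [3], nodes and equilibria do not suffice. A small instance shows which points are missing.

**Example 1.** *Take the path $v_1,v_2,v_3,v_4$ with edge lengths $6,100,10$ and node weights $1,2,1,1$. Let $p=2$ and $\Lambda=(1,1,1,3)$. An optimal solution has one facility on each short edge, say at distance $\alpha$ from $v_1$ and at distance $\beta$ from $v_3$. With $m:=\max\{\alpha,12-2\alpha,\beta,10-\beta\}\ge5$, its value is*

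$$22-\alpha+2m\ \ge\ 22+m\ \ge\ 27,$$

*with equality exactly for $\alpha=\beta=5$. The second facility is the equilibrium of $v_3$ and $v_4$. The first is not in $\mathcal V\cup\mathcal{EQ}$, but its weighted distance from $v_1$ repeats the value $5$ of that equilibrium.*

**Definition 1** ([3], extending [5]). *The set of **ranges** is*

$$\mathcal R:=\{d_i(x): x\in EQ_{ih}\text{ for some }i,h\}\ \cup\ \{d_i(v_h): i\ne h\}.$$

*A point $x$ is **$r$-extreme** if $d_i(x)=r$ for some $i$. The set $\mathcal{PEQ}$ of **pseudoequilibria** consists of the points that are $r$-extreme for some $r\in\mathcal R$.*

It is immediate that $\mathcal V\cup\mathcal{EQ}\subseteq\mathcal{PEQ}$.

The idea of the proof is that the objective only depends on the sorting through the split between the $k$ smallest distances and the others. A small movement preserves this split if all distances tied at position $k$ change at the same rate. We will choose an optimal solution that admits no such movement.

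Fix edges $e_1,\ldots,e_p$ carrying the facilities of some optimal solution. For $t\in[0,1]^p$, let $X(t)$ have the facilities $(e_j,t_j)$, $j=1,\ldots,p$. The vectors $t$ for which $X(t)$ is optimal form a nonempty compact set. Let $t^*$ be its **lexicographically smallest** element, obtained by minimizing $t_1$, then $t_2$, and so on. Write $X^*:=X(t^*)$ and $x_j^*:=(e_j,t_j^*)$.

Number the nodes so that the values $z_i:=d_i(X^*)$ satisfy $z_1\le\cdots\le z_M$. Put $r:=z_k$, and call $v_i$ **critical** if $z_i=r$. Allocate each node $v_i$ to a nearest facility $x^*_{c(i)}$, breaking ties arbitrarily. If $x^*_{c(i)}\notin\mathcal V$, let $s_i$ be the right derivative of $\tau\mapsto d_i((e_{c(i)},\tau))$ at $t^*_{c(i)}$. Otherwise, let $s_i:=0$.

**Lemma 2.** *Let $u\in\mathbb R^p$ satisfy $u_j=0$ whenever $x_j^*\in\mathcal V$. If the rate $s_iu_{c(i)}$ is the same for all critical nodes $v_i$, then $u=0$.*

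**Proof.** Let $\varepsilon$ range over a sufficiently small symmetric interval around $0$. Then $t^*+\varepsilon u\in[0,1]^p$. A node can still be served by its allocated facility after the movement, and the concave function (1) lies below its one-sided tangents. Hence, for either sign of $\varepsilon$,

$$d_i\bigl(X(t^*+\varepsilon u)\bigr)\le y_i(\varepsilon):=z_i+\varepsilon s_iu_{c(i)},\qquad i=1,\ldots,M.$$

For $i\le k<h$, we have $y_i(\varepsilon)\le y_h(\varepsilon)$. Indeed, a strict inequality $z_i<z_h$ persists for small $\varepsilon$, and if $z_i=z_h$, then both nodes are critical and have the same rate. Since $F$ is nondecreasing, it follows that

$$\mathrm{OM}^*\le \mathrm{OM}_\Lambda\bigl(X(t^*+\varepsilon u)\bigr)\le F(y(\varepsilon))=a\sum_{i\le k}y_i(\varepsilon)+b\sum_{i>k}y_i(\varepsilon).\tag{3}$$

The right-hand side is affine in $\varepsilon$, is never below $\mathrm{OM}^*$, and equals $\mathrm{OM}^*$ at $\varepsilon=0$. It is therefore constant, so both $X(t^*+\varepsilon u)$ and $X(t^*-\varepsilon u)$ are optimal. If $u\ne0$ and $\varepsilon\neq0$, one of the vectors $t^*\pm\varepsilon u$ is lexicographically smaller than $t^*$, a contradiction. ∎

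Two choices of $u$ now give the theorem. Its first assertion is Theorem 5 of [3].

**Theorem 3.** *For nonnegative node weights, $p\ge1$, and $\Lambda$ as in* (2)*, the ordered $p$-median problem has an optimal solution $X^*$ with*

$$X^*\subseteq\mathcal{PEQ}\qquad\text{and}\qquad X^*\cap(\mathcal V\cup\mathcal{EQ})\ne\varnothing.$$

*More precisely, either $X^*\subseteq\mathcal V$, or there is one range $r\in\mathcal R$, $r>0$, such that*

(i) *every facility outside $\mathcal V$ is at weighted distance $r$ from a node allocated to it, and*

(ii) *some facility is either a node at weighted distance $r$ from a node allocated to it, or an equilibrium of two nodes allocated to it, both at weighted distance $r$.*

**Proof.** Take $X^*$ and $r$ as above. Since $\mathcal V\subseteq\mathcal{PEQ}$, it suffices to prove the more precise statement, and we may assume that $J:=\{j: x_j^*\notin\mathcal V\}$ is nonempty.

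(i) Let $j\in J$, and let $u$ be the $j$th unit vector. By Lemma 2, the rates of the critical nodes are not all $0$. Thus, some critical node $v_{i(j)}$ is allocated to $x_j^*$ and has $s_{i(j)}\ne0$. This node has positive weight, and $x_j^*$ is not a node, so $r=d_{i(j)}(x_j^*)>0$. In particular, all critical nodes have positive weight.

(ii) If a critical node $v_i$ is allocated to a facility located at a node $v_h$, then $r=d_i(v_h)>0$. Hence $i\neq h$ and $r\in\mathcal R$, and we are done.

Otherwise, $c(i)\in J$ for every critical node $v_i$. Put $u_j:=1/s_{i(j)}$ for $j\in J$ and $u_j:=0$ for $j\notin J$. By Lemma 2, the rates of the critical nodes are not all $1$. Thus, some critical node $v_h$ has $s_h\ne s_{i(j)}$, where $j=c(h)$. The functions $d_h$ and $d_{i(j)}$ both equal $r$ at $x_j^*$ but have different right derivatives there, so they differ immediately to the right of $x_j^*$. Therefore, $x_j^*\in EQ_{h,i(j)}$ and $r\in\mathcal R$. ∎

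If $p$ distinct points are required and $p\le|\mathcal{PEQ}|$, repeated facilities can be replaced by unused points of $\mathcal{PEQ}$. No distance increases, so the first assertion of Theorem 3 remains valid.

**Example 2.** *In Example* 1*, with its original node labels, $r=5$ and the critical nodes are $v_1,v_3,v_4$. Moving the first facility alone would separate the distance of $v_1$ from those of $v_3$ and $v_4$. Moving the second would separate the latter two, whose slopes have opposite signs. The second facility is the equilibrium found in part* (ii)*.*

**Remark 4.** The form (2) was used only in (3), and Theorem 3 also holds if $\lambda_1\ge\cdots\ge\lambda_k\ge0$ and $\lambda_{k+1}\ge\cdots\ge\lambda_M\ge0$. In that case, the rearrangement inequality gives

$$F(y(\varepsilon))=\min_\pi\sum_{i=1}^M\lambda_{\pi(i)}\,y_i(\varepsilon),$$

where $\pi$ runs over the permutations that preserve $\{1,\ldots,k\}$. This function of $\varepsilon$ is concave and has a minimum at the interior point $0$, so it is again constant. The rest of the proof is unchanged. We claim no priority for this extension, which may overlap with that of [7], a paper we know only from its abstract.

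### 2.1. Enumerating the Candidate Solutions

Theorem 3 also shortens the enumeration in Algorithm 2.1 of [3]. Let $K$ be the number of equilibria, counted once for each pair of nodes defining them. There are $O(K+M^2)$ choices for the facility in (ii) together with its range $r>0$. By (1), each $d_i$ takes the value $r$ at most twice on an edge. Each remaining facility is therefore one of at most $M+2MN$ nodes and $r$-extreme points. Including the solutions contained in $\mathcal V$, it suffices, for fixed $p\ge2$, to evaluate

$$O\bigl((K+M^2)(MN)^{p-1}\bigr)$$

solutions. The corresponding bound in [3] is $O\bigl((K+M^p)(MN)^{p-1}\bigr)$, because different facilities are allowed there to use different ranges of a node.

## 3. CONCLUSIONS

For nonnegative node weights and $\Lambda=(a,\ldots,a,b,\ldots,b)\geq 0$, the pseudoequilibrium theorem follows from one property of a lexicographically smallest optimal solution: its facilities outside $\mathcal V$ cannot be moved so that all critical nodes have the same rate. Moving one facility shows that it is $r$-extreme. Moving all of them shows that $r$ is a range attained at a node or an equilibrium of the solution.

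## REFERENCES

[1] S.L. Hakimi, Optimum locations of switching centers and the absolute centers and medians of a graph, Oper Res 12 (1964), 450–459.

[2] J.N. Hooker, R.S. Garfinkel, and C.K. Chen, Finite dominating sets for network location problems, Oper Res 39 (1991), 100–118.

[3] J. Kalcsics, S. Nickel, and J. Puerto, Multifacility ordered median problems on networks: A further analysis, Networks 41 (2003), 1–12.

[4] S. Nickel and J. Puerto, A unified approach to network location problems, Networks 34 (1999), 283–290.

[5] D. Pérez-Brito, J.A. Moreno-Pérez, and I. Rodríguez-Martín, Finite dominating set for the *p*-facility cent-dian network location problem, Stud Locat Anal 11 (1997), 27–40.

[6] J. Puerto and A.M. Rodríguez-Chía, On the exponential cardinality of FDS for the ordered *p*-median problem, Oper Res Lett 33 (2005), 641–651.

[7] H. Tang, T.C.E. Cheng, and C.T. Ng, Finite dominating sets for the multi-facility ordered median problem in networks and algorithmic applications, Comput Ind Eng 57 (2009), 707–712.
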